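# Sublinear-Time k-Median Without a Testing Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Meyerson, O'Callaghan, and Plotkin that metric k-Median can be approximated within $9+O(1/p)$, with high probability and in time independent of the number $n$ of points, if some optimal solution has at least $\epsilon n/k$ points in every cluster. Here $p$ is the swap size of a local-search subroutine. Our algorithm clusters several random samples and returns the solution that is cheapest on its own sample. The original proof tests the candidates on fresh samples, and most of its length goes to justifying that test. One inequality, valid for all median sets simultaneously, makes the test unnecessary. We retain the approximation ratio, running time, and success probability.

**Keywords:** k-Median, uniform sampling, sublinear algorithms

## 1. Introduction

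When a data set is too large to read, a natural way to cluster it is to cluster a random sample. The sample may be unlucky, so one would like to try several times and keep the best answer. But computing the cost of even one answer requires a pass over the data. We show that, when the optimal clusters are large, it is safe to judge each answer on the sample that produced it.

*The k-median problem.* Let $N$ be a set of $n$ points with metric $d$. For a nonempty set $K\subseteq N$ and a multiset $S$ of points of $N$, write

$$d(x,K)=\min_{y\in K}d(x,y),\qquad f^S(K)=\frac1{|S|}\sum_{x\in S}d(x,K).$$

The problem is to minimize $f^N(K)$ over sets $K$ of at most $k$ "medians." Using average rather than total distance does not affect approximation ratios, and a set of fewer than $k$ medians can be padded without raising its cost. Drawing a uniform point of $N$ and evaluating a distance each take constant time. Only the medians are output.

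*Running in sublinear time.* Mishra, Oblinger, and Pitt (2001) analyzed uniform sampling for k-Median with an additive error, as did Czumaj and Sohler (2007) and Ben-David (2007). Meyerson, O'Callaghan, and Plotkin (2004) obtained a purely multiplicative guarantee by assuming that the optimal clusters are large. Their Theorem 3 is our subject. Section 5 of their paper also gives a one-sample algorithm, but it needs a subroutine for clustering with outliers, has a larger ratio, and has a running time that depends on the diameter of the data.

Later work under the same assumption has pursued other guarantees. Huang, Liu, and Ding (2021) allow outliers, with an additive error that depends on the cluster diameters. Huang, Jiang, and Lou (2023) obtain ratios near 1 by solving a balance-constrained problem on the sample; in general metrics their sample size depends on the size of the space. Carmel and Krauthgamer (2026) treat well-separated instances in Hilbert space. We know of no later proof of the theorem of Meyerson et al. itself, so their paper is our point of comparison.

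*Overview.* Section 2 collects three standard facts. Section 3 states the result and separates what is new from what is borrowed. Section 4 contains the algorithm and the proof.

## 2. Preliminaries

Let $S$ be a multiset of $s\ge k$ points of $N$. We treat repetitions as separate points at distance zero. Let $\mathrm{opt}(S)$ be the least value of $f^S(K)$ over sets $K$ of at most $k$ points *of $S$*.

*Choosing medians from the sample.*

**Fact 2.1.** *For every set $K\subseteq N$ of at most $k$ medians, $\mathrm{opt}(S)\le 2f^S(K)$.*

**Proof:** Replace each $y\in K$ by a nearest point $y'$ of $S$. Every $x\in S$ satisfies $d(x,y')\le d(x,y)+d(y,y')\le 2d(x,y)$. □

*The subroutine.* Like Meyerson et al., we cluster samples by the local search of Arya et al. (2004). We recall the routine derivation of its running time.

**Fact 2.2.** *For $1\le p\le k$, a set $K\subseteq S$ of at most $k$ medians with $f^S(K)\le(3+3/p)\,\mathrm{opt}(S)$ can be found in time $O(k(sk)^{p+1}\log s)$.*

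**Proof:** Call $f^S(K)-(3+2/p)\,\mathrm{opt}(S)$ the excess of a $k$-element set $K\subseteq S$. The analysis of Arya et al. shows that if the excess is positive, some swap of at most $p$ medians removes at least a $1/k$ fraction of it (see also Gupta & Tangwongsan, 2008, Section 2.4).

Start from the $O(sk)$-time 2-approximation for k-Center of Gonzalez (1985). The optimal k-Center radius is at most $s\cdot\mathrm{opt}(S)$, so the initial cost is at most $2s\cdot\mathrm{opt}(S)$. After $\lceil k\ln(2sp)\rceil$ rounds of making the best swap, possibly the empty one, the excess is at most $\mathrm{opt}(S)/p$. Each round evaluates at most $\sum_{j=0}^p (sk)^j/j!=O((sk)^p)$ swaps, in time $O(sk)$ apiece. □

*Chernoff bounds.* We use the following form (Dubhashi & Panconesi, 2009, Chapter 1).

**Fact 2.3.** *Let $X$ be a sum of independent random variables with values in $[0,1]$, and let $\mu>0$ and $0<\eta<1$. If $E[X]\ge\mu$, then $\Pr[X<(1-\eta)\mu]\le e^{-\eta^2\mu/3}$. If $E[X]\le\mu$, then $\Pr[X>(1+\eta)\mu]\le e^{-\eta^2\mu/3}$.*

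## 3. Our results

Suppose that some optimal solution has at least $\epsilon n/k$ points in each cluster. Theorem 3 of Meyerson et al. involves an integer $p\in\{1,\dots,k\}$ and constants $m\ge1$, $c>1$, and $\alpha,D\ge2$. With $l=c\alpha/(\alpha-1)$ and $b=kD/\epsilon$, it asserts that a $(9+O(1/p))$-approximation can be found in time

$$O\left(k\left(\frac{k^2}{\epsilon}\log\frac{mlk}{\epsilon}\right)^{p+1}\log\left(\frac k\epsilon\log\frac{mlk}{\epsilon}\right)\right)\tag{1}$$

with probability at least

$$1-(31/32)^m-e^{-c}-(mbl)^{-2}.\tag{2}$$

(Logarithms in running times are taken to be at least 1.) We prove this with ratio $9+7/p$ and without the term $e^{-c}$, using the same number $m$ of calls to local search.

The original proof has two parts. The first shows that one sample yields a good candidate with probability $1/32$. The second and longer part, their Lemmas 1–4 and Theorem 2, shows how to recognize a good candidate. It draws a second family of samples, sorts the data into bins for each candidate, proves that every test sample represents every bin, and bounds the last bin by matching its points to cheaper ones. We replace both parts by two short lemmas, with no test samples, bins, or matching.

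The triangle-inequality argument in our Lemma 2 is the one used by Meyerson et al. in their Theorem 1. Their Lemma 6 also sets aside the points farthest from the optimal medians, and their test also takes a minimum over samples. What we add is the observation that, after a truncation at one fixed radius, this argument certifies *every* median set with high probability. It can therefore select the candidate as well as bound its cost. The general pattern of a lower bound for all solutions and an upper bound for the optimum alone is familiar from the "lopsided embeddings" of numerical linear algebra (Clarkson & Woodruff, 2015).

## 4. k-Median algorithm

The algorithm draws $m$ samples and clusters each one. Section 4.2 shows that some candidate is likely to be cheap on its sample. Section 4.3 shows that, with high probability, any median set that is cheap on a sample is also cheap on $N$. Section 4.4 combines the two statements.

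### 4.1. Notation

*Definition 1.* $K^*=\{o_1,\dots,o_k\}$ is an optimal median set whose clusters $C_1,\dots,C_k$ have weights $w_i=|C_i|/n\ge\epsilon/k$. The clusters partition $N$, and $d(x,o_i)=d(x,K^*)$ for $x\in C_i$. We write $\mathrm{OPT}=f^N(K^*)$.

*Definition 2.* Given integers $1\le p\le k$ and $m\ge1$, and $0<\delta<1$, set¹

$$g=3+\frac3p,\qquad \eta=\frac1{31},\qquad u=\frac k\epsilon\ln\frac{3mk}{\delta},\qquad s=\left\lceil\frac{3u}{\eta^3}\right\rceil .$$

*Definition 3.* A *sample* consists of $s$ independent uniform draws from $N$. We let $S_1,\dots,S_m$ be independent samples, and $K_j$ the $g$-approximation for $S_j$ computed by Fact 2.2.

### 4.2. Generation of a cheap candidate

**Lemma 1.** *With probability at least $1-(1+\eta)^{-m}$, some $j$ satisfies $f^{S_j}(K_j)\le 2g(1+\eta)\mathrm{OPT}$.*

**Proof:** By Facts 2.1 and 2.2, $f^{S_j}(K_j)\le 2g\,f^{S_j}(K^*)$, and the right side has expectation $2g\,\mathrm{OPT}$. By Markov's inequality, each $j$ fails with probability at most $1/(1+\eta)$. The $m$ trials are independent. □

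### 4.3. Soundness of the sample cost

**Lemma 2.** *With probability at least $1-\delta/m$, a sample $S$ satisfies, simultaneously for all nonempty $K\subseteq N$,*

$$f^N(K)\le \mathrm{OPT}+\frac{(1+\eta)\mathrm{OPT}+f^S(K)}{(1-\eta)^2}.\tag{3}$$

**Proof:** Call $x\in N$ *near* if $d(x,K^*)\le R$, where $R=\frac{k}{\eta\epsilon}\mathrm{OPT}$. By Markov's inequality, at most $\eta\epsilon n/k$ points are not near. Hence each cluster $C_i$ has at least $(1-\eta)|C_i|$ near points. Let $S'$ consist of the near points of $S$, and consider two conditions, neither of which mentions $K$:

- (I) For every $i$, at least $(1-\eta)^2 s w_i$ points of $S'$ lie in $C_i$.
- (II) $\sum_{x\in S'}d(x,K^*)\le(1+\eta)\,s\,\mathrm{OPT}$.

Apply Fact 2.3 to each of the $k$ counts in (I), with $\mu=(1-\eta)sw_i\ge\eta\epsilon s/k$. Condition (II) is automatic if $\mathrm{OPT}=0$. Otherwise each draw contributes between $0$ and $R$ to its left side, so Fact 2.3 applies to that sum divided by $R$, with $\mu=s\,\mathrm{OPT}/R=\eta\epsilon s/k$. Thus both conditions hold except with probability

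$$(k+1)\exp\left(-\frac{\eta^3\epsilon s}{3k}\right)\le(k+1)\frac{\delta}{3mk}\le\frac\delta m .$$

Suppose that they hold, and let $K$ be arbitrary. For $x\in C_i$ the triangle inequality gives

$$d(o_i,K)\le d(x,K^*)+d(x,K)\qquad\text{and}\qquad d(x,K)\le d(x,K^*)+d(o_i,K).$$

Sum the first inequality over $x\in S'$ and divide by $s$. By (I), (II), and $S'\subseteq S$,

$$(1-\eta)^2\sum_{i=1}^k w_i\,d(o_i,K)\le(1+\eta)\mathrm{OPT}+f^S(K).$$

Averaging the second inequality over $x\in N$ gives

$$f^N(K)\le\mathrm{OPT}+\sum_{i=1}^k w_i\,d(o_i,K).$$

Together these two bounds give (3). □

### 4.4. Combining generation and soundness

Algorithm **CheapestSample**

1. Draw independent samples $S_1,\dots,S_m$ of $s$ points each.
2. Run local search on each $S_j$ to obtain $K_j$.
3. Return a $K_j$ for which $f^{S_j}(K_j)$ is smallest.

**Theorem 1.** *Suppose that some optimal solution has at least $\epsilon n/k$ points in every cluster. With probability at least $1-(31/32)^m-\delta$, **CheapestSample** returns a $(9+7/p)$-approximation. Its running time is $O(mk(uk)^{p+1}\log u)$, where $u=\frac k\epsilon\ln\frac{3mk}\delta$.*

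**Proof:** By a union bound, with probability at least $1-(31/32)^m-\delta$ the conclusion of Lemma 1 holds and the conclusion of Lemma 2 holds for all $m$ samples. Assume this, and let $K_j$ be the set returned. Lemma 1 and Step 3 give $f^{S_j}(K_j)\le2g(1+\eta)\mathrm{OPT}$. Since (3) holds for each of the samples and for every median set, it applies to $S_j$ and $K_j$, however they were selected. Therefore

$$f^N(K_j)\le\left(1+\frac{1+\eta}{(1-\eta)^2}(1+2g)\right)\mathrm{OPT}
=\left(1+\frac{992}{900}\left(7+\frac6p\right)\right)\mathrm{OPT}\le\left(9+\frac7p\right)\mathrm{OPT}.$$

Steps 1 and 3 take time $O(msk)$. Since $s=O(u)$, Fact 2.2 gives the stated bound for Step 2.² □

To recover the theorem of Meyerson et al., take $\delta=(mbl)^{-2}$. Then $3mk/\delta\le3D^2(mlk/\epsilon)^3$, so $u=O(\frac k\epsilon\log\frac{mlk}\epsilon)$. As $m$ is a constant in their statement, the running time is (1). The success probability is at least $1-(31/32)^m-(mbl)^{-2}$, which exceeds (2).

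The bound in their abstract follows by taking $p=1$ with $m$ and $\delta$ constant. For any fixed failure probability, this gives a 16-approximation in time $O(k(\frac{k^2}\epsilon\log k)^2\log(\frac k\epsilon\log k))$.

## Notes

1. The value $\eta=1/31$ is chosen to reproduce the term $(31/32)^m$ in (2). The resulting constant in $s$ is large, and we have not optimized it. Both lemmas hold as written for any $0<\eta\le1/2$ and any $g$-approximation subroutine. As $\eta\to0$ the ratio tends to $2+2g$, whereas the expression $1+\alpha(2+2g)$ in the original analysis exceeds $3+2g$.
2. The hidden constant does not depend on $p$. If $s\le Cu$, the number of swaps per round in Fact 2.2 is at most $\sum_{j=0}^p(Cuk)^j/j!\le e^C(uk)^p$.
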